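# A Column-Sharing Burer–Monteiro Factorization of Near-Optimal Dimension for Product-Cone SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many variables a smooth reformulation of a product-cone augmented-Lagrangian subproblem needs if all of its second-order stationary points are to be globally optimal. For $m$ shared constraints and large blocks of orders $\mathbf n=(n_1,\dots,n_q)$, blockwise Burer–Monteiro guarantees use about $\sqrt{2m}\,\|\mathbf n\|_1$ variables and exclude some costs. We construct a factorization in which the blocks share their storage. It has at most $\sqrt{2(m+1)}\,\|\mathbf n\|_2+4\|\mathbf n\|_1$ variables, and its second-order stationary points are exactly optimal for every cost, constraint map, multiplier, and penalty. A lower bound for all smooth data-independent reformulations matches the dimension of the construction within an absolute factor, and within an additive $O(\|\mathbf n\|_1+m)$.

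For large blocks of equal order, the optimal number of columns is exactly $q+K$, where $K$ is the largest total rank allowed by Pataki's inequality with $m+1$ constraints. In this setting we also prove a deterministic finite-accuracy guarantee that needs no cost smoothing.

## 1 Introduction

Many semidefinite programs (SDPs) consist of several PSD blocks tied together by common affine constraints. We study the primal–dual pair

$$
\textbf{(P)}\ \ \min_{X\in\mathcal K}\ \langle C,X\rangle\ \ \text{s.t.}\ \ \mathcal AX=b,
\qquad
\textbf{(D)}\ \ \max_{y\in\mathbb R^m}\ b^\top y\ \ \text{s.t.}\ \ C-\mathcal A^*y\in\mathcal K,
$$

where $\mathcal K=\prod_{c=1}^q\mathbb S^{n_c}_+$, $\mathcal AX=\sum_c\mathcal A_c(X_c)$, and $m\ge1$. Tuples of matrices carry the direct-sum Frobenius norm. The augmented Lagrangian method (ALM) repeatedly minimizes

$$
f(X)=\langle C,X\rangle-\langle y,\mathcal AX-b\rangle+\frac\rho2\|\mathcal AX-b\|^2,\qquad \rho>0,
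\tag{1}
$$

over $\mathcal K$. The Burer–Monteiro (BM) approach [4] removes the cone by writing $X_c=F_cF_c^\top$ with $F_c\in\mathbb R^{n_c\times k_c}$.

Let $\tau(k)=k(k+1)/2$. For one cone, under a smoothness assumption, second-order critical points of the BM problem are optimal for almost every cost once $\tau(k)>m$ [7]. This threshold is essentially sharp [8]. Cifuentes [9] treats several blocks. In their analysis of the CARDAL solver, Li, Liu, Ge, and Ye [1] obtain the blockwise condition $\tau(k_c)>\operatorname{rank}\mathcal A_c$. Finite-accuracy versions of these results perturb the cost at random [1, 10, 11]. Some costs must be excluded, since spurious points can occur at ranks proportional to the matrix order [11, 12], including in ALM subproblems [13].

With several blocks, these guarantees use far more columns than a solution needs. The Barvinok–Pataki bound [2, 3] is a joint inequality: the ranks of an extreme feasible tuple satisfy $\sum_c\tau(r_c)\le m$, so $\sum_c r_c\le\sqrt{2qm}$. If every block sees every constraint, the blockwise condition asks for about $q\sqrt{2m}$ columns. As observed in [1, Section 2.2], it cannot be replaced by a condition on $\sum_c\tau(k_c)$, because a spare column in one block says nothing about the slack of another.

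That obstruction concerns one particular parametrization, which raises the following question:

> *Can the blocks share their columns, and what is the least dimension of any smooth parametrization of the product cone without spurious second-order points?*

Levin, Kileel, and Boumal [14] characterize when a given smooth lift maps second-order points to stationary points. We adopt their viewpoint, but minimize the dimension over all parametrizations. We allow a regularizer and do not require the parametrization to cover the cone. Sketching and convex low-rank methods [16, 17] avoid a fixed parametrization and are not the subject of this question.

**Contributions.**

- *A factorization at the joint Pataki scale.* We treat the rank profile as a continuous variable and let the blocks share one storage vector. The dimension then scales with $\|\mathbf n\|_2$ in place of $\|\mathbf n\|_1$, and the guarantee holds for all data.
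- *A matching lower bound.* Every admissible parametrization must store a rank profile allowed by $m+1$ constraints, together with one further column for each block. For large equal blocks, a second construction attains this column count exactly.
- *Finite accuracy without smoothing.* Approximate second-order points of the second construction satisfy approximate optimality conditions for (1), deterministically and with polynomial tolerances.

Several ingredients are classical. Testing the slack with a null column goes back to [4–6], and our dimension count is Pataki's. Concave log-determinant penalties appear in [15], and Burer and Monteiro [5] use a determinant penalty whose weight is sent to zero. Here the weight is a function of the variables, and we prove that it vanishes at every second-order point.

**Organization.** Section 2 defines the optimal dimension and states its value. Section 3 gives the two constructions and their guarantees, and Section 4 concludes. Appendix A contains the longer proofs.

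## 2 Benign Parametrizations of Product Cones

### 2.1 The optimal dimension

Throughout, smooth means $C^\infty$. A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian. We write $\operatorname{tr}X=\sum_c\operatorname{tr}X_c$.

**Definition 1 (Benign parametrization).** A *parametrization* consists of a nonempty smooth manifold $\mathcal W$ without boundary and smooth maps $\varphi:\mathcal W\to\mathcal K$ and $h:\mathcal W\to[0,\infty)$ such that $\operatorname{tr}\varphi+h$ has compact sublevel sets. It is *$m$-benign* if, for every function (1) with $m$ constraints, every SOSP $x$ of

$$
\Psi=f\circ\varphi+h
$$

satisfies $\Psi(x)=\inf_{\mathcal K}f$. The least dimension of an $m$-benign parametrization is denoted by $d^\star(\mathbf n,m)$.

At such an SOSP, $h(x)=0$ and $\varphi(x)$ minimizes $f$, so the regularizer introduces no bias. The compactness condition ensures that $\Psi$ has a minimizer whenever $f$ is coercive on $\mathcal K$. Ordinary BM is a parametrization with $h=0$.

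Let $\bar n=\|\mathbf n\|_1$, and define

$$
\mathcal R=\Big\{\mathbf r\in\mathbb Z^q:\ 0\le r_c\le n_c,\ \sum_c\tau(r_c)\le m+1\Big\},
\qquad
\Gamma=\max_{\mathbf r\in\mathcal R}\sum_c n_cr_c,
$$

$$
K=\max\Big\{\sum_c r_c:\ \mathbf r\in\mathbb Z_{\ge0}^q,\ \sum_c\tau(r_c)\le m+1\Big\}
\le\min\big\{m+1,\sqrt{2q(m+1)}\big\}.
$$

**Theorem 1 (Optimal dimension).** *For all $\mathbf n$ and $m$,*

$$
\max\Big\{\frac{\Gamma+\bar n}{4},\ \Gamma+\bar n-2(m+1)\Big\}\ \le\ d^\star(\mathbf n,m)\ \le\ \Gamma+4\bar n .
\tag{2}
$$

*Moreover, $\Gamma\le\sqrt{2(m+1)}\,\|\mathbf n\|_2$. If $2(m+1)\le\|\mathbf n\|_2^2$, then*

$$
\Big|\,d^\star(\mathbf n,m)-\sqrt{2(m+1)}\,\|\mathbf n\|_2\Big|\le4\bar n+2(m+1).
\tag{3}
$$

*If all blocks have order $n$ and $\tau(n)\ge m+1$, then*

$$
n(q+K)-2(m+1)\ \le\ d^\star(\mathbf n,m)\ \le\ n(q+K)+K.
\tag{4}
$$

By (4), $d^\star/n\to q+K$ as $n\to\infty$ with $q$ and $m$ fixed. In this sense $q+K$ is the exact number of columns required. All three lower bounds come from the next result.

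**Theorem 2 (Lower bound for arbitrary parametrizations).** *Every $m$-benign parametrization satisfies*

$$
\dim\mathcal W\ \ge\ \sum_c(r_c+1)(n_c-r_c)\qquad\text{for every }\mathbf r\in\mathcal R .
$$

Of these dimensions, $r_c(n_c-r_c)$ describe the range of $X_c$. The other $n_c-r_c$ are needed to detect a negative slack eigenvalue in block $c$.

### 2.2 Comparison with fixed rank profiles

Ordinary BM cannot reach this dimension in general, even if the profile is chosen with knowledge of the constraints and the cost is generic.

**Proposition 1 (Fixed profiles pay for every block).** *Let $n_c=m$ for all $c$, and take the constraints $\sum_c\operatorname{diag}(X_c)=\mathbf 1$. Suppose some block has $k_c\ge1$ and $\tau(k_c)+k_c\le m$. Then, for a positive-measure set of costs, the equality-constrained BM problem has a nonoptimal second-order critical point.*

*Proof.* Under this rank condition, [8, Corollary 1] gives a positive-measure set of costs $C_c$ for which the rank-$k_c$ Max-Cut factorization has a nonoptimal second-order critical point $F_c$. Let $y$ be its multiplier. In every other block, set $F_{c'}=0$ and take any $C_{c'}\succ\operatorname{Diag}(y)$. These blocks contribute nothing to the constraint Jacobian and have positive definite slacks. The tuple is therefore second-order critical and nonoptimal. Fubini's theorem gives positive measure. ∎

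For $q=m=n=1000$, a fixed profile thus needs at least $44{,}000$ columns, whereas $q+K=2000$.

## 3 Column-Sharing Factorizations and Their Guarantees

In both constructions, each block owns one private column, called its *probe*. All other storage is allocated by *routing variables*. A negative slack eigenvalue makes the probe nonzero. This activates a regularizer that empties a shared column and moves it to the block concerned.

### 3.1 Probes and the overflow regularizer

When the routing variables are frozen, both constructions take the following form. There are columns $w_i\in\mathbb R^{n_{c(i)}}$, whose entries are part of an orthonormal coordinate system. They have weights $\beta_i\in[0,1]$ and masses $\mu_i=\|w_i\|^2$. We set

$$
\begin{aligned}
X_c&=\sum_{i:\,c(i)=c}\beta_iw_iw_i^\top,
&\qquad \omega&=\omega_0+\sum_ia_i\mu_i,\\
\Lambda&=\sum_c\log\det(I+X_c)+\sum_i\psi_i(\mu_i),
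& h&=\omega^2(1+\omega+\Lambda).
\end{aligned}
\tag{5}
$$

Probes have $\beta_i=1$ and $a_i\ge1$. Shared columns have $a_i=1-\beta_i$. The term $\omega_0\ge0$ does not depend on the columns. Each $\psi_i$ is smooth and concave, with $\psi_i(0)=0$ and $0\le\psi_i'\le1$. We call $\omega$ the *overflow*.

Let $S=\nabla f(X)$, which is the dual slack at the shifted multiplier $y-\rho(\mathcal AX-b)$. Define

$$
\begin{aligned}
\nu&=2\omega(1+\Lambda)+3\omega^2, &\qquad T_c&=S_c+\omega^2(I+X_c)^{-1},\\
\pi_i&=\nu a_i+\omega^2\psi_i'(\mu_i), & M_i&=\beta_iT_{c(i)}+\pi_iI .
\end{aligned}
$$

For a column direction $\dot w$, let $(\dot X,\dot\mu)$ be the induced first variation. The symbols $\dot h,\ddot h,\ddot\Lambda$ denote derivatives along the straight line $(X,\mu)+t(\dot X,\dot\mu)$. The chain rule gives

$$
\nabla_{w_i}\Psi=2M_iw_i,\qquad
\nabla^2\Psi[\dot w,\dot w]=2\sum_i\dot w_i^\top M_i\dot w_i+\rho\|\mathcal A\dot X\|^2+\ddot h .
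\tag{6}
$$

For $\beta_i>0$, call $\lambda_i=\pi_i/\beta_i$ the *price* of column $i$. At an SOSP, (6) shows that

$$
T_{c(i)}w_i=-\lambda_iw_i,\qquad\text{and}\qquad w_i=0\ \Longrightarrow\ T_{c(i)}\succeq-\lambda_iI .
\tag{7}
$$

**Lemma 1 (Zero overflow implies optimality).** *At an SOSP with $\omega=0$, we have $h=0$, and $X$ minimizes $f$ over $\mathcal K$.*

*Proof.* All probes and prices vanish, and $T_c=S_c$. Hence (7) gives $S_c\succeq0$ and $S_cX_c=0$. These are the optimality conditions of the convex problem. ∎

Call a point *$\epsilon$-stationary* if $\|\nabla\Psi\|\le\epsilon$ and $\nabla^2\Psi\succeq-\epsilon I$. Put $B=1+\sum_i\mu_i$. Since $I+X_c\preceq BI$,

$$
-\ddot\Lambda\ \ge\ B^{-2}\|\dot X\|^2-\sum_i\psi_i''(\mu_i)\dot\mu_i^2 .
\tag{8}
$$

**Lemma 2 (Positive overflow forces the joint rank bound).** *Consider an $\epsilon$-stationary point with $\omega>0$ and $\epsilon\le\omega^2$. Select $k_c$ columns in block $c$, all of weight at least $\beta_0\in(0,1]$. Let $F_c$ have the selected vectors $\sqrt{\beta_i}\,w_i$ as columns, and let $D_c$ be the diagonal matrix of their prices.*

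*(a) Every variation $\dot F=(\dot F_c)_c$ of unit norm satisfies*

$$
-\omega^2\ddot\Lambda\le2\sum_c\langle\dot F_c,T_c\dot F_c+\dot F_cD_c\rangle+\rho\|\mathcal A\dot X\|^2+\frac{2\langle S,\dot X\rangle^2}{\omega^2}+\frac{3\epsilon}{\beta_0}.
\tag{9}
$$

*(b) If $\sum_c\tau(k_c)>m+1$, then $\|F_cz\|^3\le B^3\epsilon/(\beta_0\omega^2)$ for some block $c$ and some unit vector $z$.*

*Proof.* (a) Write $\chi=1+\omega+\Lambda$. Because $\omega$ is affine in $\mu$, the second derivative of $\log h=2\log\omega+\log\chi$ is at most $\ddot\Lambda/\chi$. Together with $h\ge\omega^2$, this gives

$$
\ddot h\le\dot h^2/\omega^2+\omega^2\ddot\Lambda .
$$

We also have $\dot h=\langle\nabla\Psi,\dot w\rangle-\langle S,\dot X\rangle$ and $\|\dot w\|^2\le1/\beta_0$. Substituting these into (6) and using $\epsilon\le\omega^2$ proves (9).

(b) Let $\sigma$ be the minimum of $\|F_cz\|$ over all blocks and unit vectors. We may assume $\sigma>0$. Take polar decompositions $F_c=U_cP_c$, with $U_c^\top U_c=I$ and $P_c\succeq\sigma I$. By (6), the residuals $R_c=T_cF_c+F_cD_c$ satisfy $\|R_c\|_F\le\epsilon/(2\sqrt{\beta_0})$. The matrix $G_c=U_c^\top T_cU_c+D_c$ obeys

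$$
G_cP_c+P_cG_c=U_c^\top R_c+R_c^\top U_c ,
$$

and therefore $\|G_c\|_F\le\epsilon/(2\sigma\sqrt{\beta_0})$.

Consider variations $\dot F_c=U_cZ_c$ with $Z_c$ symmetric. They form a space of dimension $\sum_c\tau(k_c)>m+1$. Some unit variation thus satisfies $\mathcal A\dot X=0$ and $\langle C,\dot X\rangle=0$, and hence $\langle S,\dot X\rangle=0$. For this variation,

$$
\dot X_c=U_c(Z_cP_c+P_cZ_c)U_c^\top,\qquad
\langle\dot F_c,T_c\dot F_c+\dot F_cD_c\rangle=\operatorname{tr}(Z_c^2G_c).
$$

In particular $\|\dot X\|\ge2\sigma$, so (8) and (9) yield

$$
\frac{4\omega^2\sigma^2}{B^2}\le\frac{\epsilon}{\sigma\sqrt{\beta_0}}+\frac{3\epsilon}{\beta_0}.
$$

Multiplying by $\sigma$ and using $\sigma\le B$ proves (b). ∎

Both constructions use the smooth step function $\gamma$ that equals $0$ for $t\le\frac12$, equals $1$ for $t\ge1$, and in between is

$$
\gamma(t)=\Big[1+\exp\Big(\frac1{t-1/2}-\frac1{1-t}\Big)\Big]^{-1}.
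$$

It satisfies $\gamma'\ge\gamma(1-\gamma)$.

### 3.2 Heterogeneous blocks and continuous rank profiles

Set $H=\Gamma+\bar n$ and $N=H+\bar n$. The variables are probes $p_c\in\mathbb R^{n_c}$, a storage vector $u\in\mathbb R^N$, and a unit vector $\theta\in\mathbb R^q$. Block $c$ has the real-valued width

$$
t_c=H\theta_c^2/n_c,\qquad\text{so that}\qquad \sum_cn_ct_c=H .
$$

For $\ell\ge1$, its $\ell$th shared column has weight $\beta_{c\ell}=\gamma(t_c-\ell+1)$. The column is *open* if this weight is positive. The weight equals one when $\ell\le t_c$.

The open columns must be read from $u$ in a way that is smooth in the widths. Regard $\mathbb R^N$ as the first $N$ coordinates of the space of finitely supported sequences, with basis $e_1,e_2,\dots$. The vectors

$$
\sum_{k\ge0}\big[\gamma(t_c-k+\tfrac32)-\gamma(t_c-k+\tfrac12)\big]\,e_{kn_c+i},\qquad i=1,2,\dots,
\tag{10}
$$

are successive shifts of one nonzero finitely supported sequence, so they are linearly independent. Gram–Schmidt orthonormalization turns them into the columns of an isometry $J_c$. Each of these columns depends smoothly on $t_c$.

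Let $\iota_{c\ell}$ embed $\mathbb R^{n_c}$ into the coordinates $(\ell-1)n_c+1,\dots,\ell n_c$, and put

$$
E_{c\ell}=J_1\cdots J_{c-1}\iota_{c\ell},\qquad w_{c\ell}=E_{c\ell}^\top u,\qquad \mu_{c\ell}=\|w_{c\ell}\|^2 .
$$

**Lemma 3 (Disjoint storage).** *The maps $E_{c\ell}$ of the open columns are isometries into $\mathbb R^N$ with mutually orthogonal ranges.*

*Proof.* Only indices $k\le\lceil t_c\rceil$ occur in (10). Thus $J_c$ maps the first $j$ coordinates into the first $j+n_c\lceil t_c\rceil$. An open column has $\ell\le\lceil t_c\rceil$, so all the ranges lie in the first $\sum_cn_c\lceil t_c\rceil\le N$ coordinates.

Orthogonality within a block is immediate. If $(c,\ell)$ is open, then $t_c>\ell-\frac12$, and only indices $k\ge\ell$ occur in (10). The range of $J_c$ is then orthogonal to that of $\iota_{c\ell}$. This gives orthogonality to all later blocks. ∎

Now define

$$
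\begin{aligned}
X_c&=p_cp_c^\top+\sum_\ell\beta_{c\ell}w_{c\ell}w_{c\ell}^\top,\\
\omega&=\|u\|^2-\sum_{c,\ell}\beta_{c\ell}\mu_{c\ell}+\sum_c(1+H-t_c)\|p_c\|^2,\\
\Lambda&=\sum_c\log\det(I+X_c)+\sum_{c,\ell}\frac{\ell}{\ell+1}\beta_{c\ell}\mu_{c\ell},
\end{aligned}
\tag{11}
$$

and let $h=\omega^2(1+\omega+\Lambda)$. All sums are finite and all maps are smooth.

By Lemma 3, this has the form (5) with $\omega_0=\|u^\perp\|^2$, where $u^\perp$ is the component of $u$ orthogonal to the ranges of the open $E_{c\ell}$. The compactness condition of Definition 1 follows from $h\ge\omega^2$ and $\operatorname{tr}X+\omega\ge\|u\|^2+\sum_c\|p_c\|^2$.

**Theorem 3 (Benign landscape for heterogeneous blocks).** *The parametrization (11) is $m$-benign. Its dimension is $\Gamma+3\bar n+q-1$.*

### 3.3 Equal blocks and finite-accuracy guarantees

When all blocks have order $n$, columns can be moved individually. We use $q$ probes $p_c\in\mathbb R^n$ and $K$ shared columns $w_j\in\mathbb R^n$. Column $j$ has an address $\theta_j$ on the circle $\mathbb R/\mathbb Z$, and block $c$ is located at $c/q$.

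Write $|\theta|$ for the distance to zero on the circle, and let $\phi(\theta)=\gamma(\frac32-2q|\theta|)$. At most one of the numbers $\phi(\theta_j-c/q)$ is nonzero. Their sum is the weight $\beta_j$. A column of weight zero is assigned to an arbitrary block.

Let $\delta$ be the probability density on the circle proportional to $\gamma(\frac32-4q|\theta|)$. Then $\delta\le4q$, and $\phi=1$ wherever $\delta>0$. Let $V$ be the periodic function with

$$
V''=\delta-1,\qquad \min V=0 .
$$

It satisfies $|V'|\le1$ and $0\le V\le1$. Define

$$
\begin{aligned}
X_c&=p_cp_c^\top+\sum_j\phi(\theta_j-c/q)\,w_jw_j^\top,\\
\omega&=\sum_j(1-\beta_j)\|w_j\|^2+\sum_c\Big(1+\sum_jV(\theta_j-c/q)\Big)\|p_c\|^2 .
\end{aligned}
\tag{12}
$$

Take $\Lambda$ and $h$ from (5), with $\psi_i(\mu)=\log(1+\mu)$ for all $q+K$ columns. The compactness condition holds because $\operatorname{tr}X+\omega\ge\sum_i\mu_i$.

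The potential $V$ is strictly concave outside a small arc. As a result, if some probe is nonzero, an empty column can rest only at a block whose probe is nonzero.

**Theorem 4 (Deterministic finite-accuracy guarantee).** *There is an absolute constant $\kappa$ with the following property. For any data in (1), consider an $\epsilon$-stationary point of the parametrization (12), where $0\le\epsilon\le1$. At that point let*

$$
L=\max\{q+K,\ B,\ \|S\|,\ \rho\|\mathcal A\|^2\},\qquad \bar\epsilon=L^\kappa\epsilon^{1/12}.
$$

*Then*

$$
\omega\le\bar\epsilon,\qquad S_c\succeq-\bar\epsilon I\quad(1\le c\le q),\qquad
\Big(\sum_c\|S_cX_c\|_F^2\Big)^{1/2}\le\bar\epsilon .
$$

*In particular, (12) is $m$-benign. Its dimension is $n(q+K)+K$.*

Together with the primal residual $\|\mathcal AX-b\|$, these are the approximate KKT conditions used in [1]. Here they hold for the given cost, with no failure probability and no error floor from smoothing.

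**Remark 1 (A single cone).** For $q=1$ the addresses can be omitted, leaving

$$
\Psi(F,p)=f(FF^\top+pp^\top)+\|p\|^4\big(1+\|p\|^2+\Lambda\big).
$$

The proof of Theorem 4 still applies, since the conclusions of its Steps 1 and 3 hold trivially. The total number of columns is the least $k$ with $\tau(k)>m+1$. Thus at most one column beyond the generic threshold of [7] gives exact optimality for every cost.

### 3.4 ALM convergence

**Corollary 1 (Convergence at a fixed penalty).** *Suppose (P) has a compact feasible set and a KKT pair $(X^\star,y^\star)$. Fix an $m$-benign parametrization, $\rho>0$, and $y_0$. Let $X_{k+1}$ be the image of any SOSP of $\Psi$ at multiplier $y_k$, and set $y_{k+1}=y_k-\rho(\mathcal AX_{k+1}-b)$. Then these SOSPs exist, the sequence $(X_k,y_k)$ is bounded, and each of its accumulation points is a KKT pair.*

*Proof.* Compactness gives $\mathcal K\cap\ker\mathcal A=\{0\}$. Hence $f$ is coercive on $\mathcal K$, and $\Psi$ has a minimizer. By Definition 1, the iteration is the exact convex ALM, so the classical argument [18] applies. Subproblem optimality says that $C-\mathcal A^*y_{k+1}$ lies in $\mathcal K$ and is orthogonal to $X_{k+1}$. It follows that $\langle y_{k+1}-y^\star,\mathcal AX_{k+1}-b\rangle\ge0$, and so

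$$
\|y_{k+1}-y^\star\|^2+\rho^2\|\mathcal AX_{k+1}-b\|^2\le\|y_k-y^\star\|^2 .
$$

The multipliers are bounded and the residuals tend to zero, so the $X_k$ are bounded as well. Dual feasibility and complementarity pass to the limit. ∎

In contrast with the fixed-rank convergence theorem of [1], this requires no constant-rank condition, assumed multiplier bound, or generic cost.

## 4 Conclusion

The blockwise rank requirement comes from assigning columns to blocks in advance. When the assignment is part of the smooth problem, the necessary and sufficient dimension is governed by the joint Pataki inequality, plus one column per block. This dimension already gives exact optimality for all data.

**Limitations.** The lower bound concerns a single data-independent parametrization and does not restrict algorithms that reallocate storage between solves. The saving over BM is largest when many blocks see most of the constraints, and it can disappear when each block sees only a few. The finite-accuracy result covers the equal-order construction, and its exponent has not been optimized. No numerical performance is claimed.

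## A Additional Proofs

### A.1 Dimension bounds

**Proof of Theorem 2.**

*Step 1: every $X\in\mathcal K$ with ranks in $\mathcal R$ equals $\varphi(x)$ for some $x$ with $h(x)=0$.*

The minimal face of $\mathcal K$ containing $X$ spans a space of dimension $s=\sum_c\tau(\operatorname{rank}X_c)\le m+1$. Let $C_c$ be the orthogonal projector onto $\ker X_c$. Choose $\mathcal A$ with first row $\operatorname{tr}$ and with rank $\min\{s,m\}$ on this span. Set $b=\mathcal AX$, $y=0$, and $\rho=1$.

Then $f\ge0$ on $\mathcal K$, and its zeros are the points $Y$ of the face with $\mathcal AY=b$. The function $\Psi$ has compact sublevel sets, so it has a minimizer. By Definition 1, its minimum is zero. If $s\le m$, the only zero of $f$ is $X$, and the claim follows.

If $s=m+1$, the zeros of $f$ form a compact segment with $X$ in its relative interior. Let $\Delta$ be its direction. The endpoints lie in faces of dimension at most $m$, so the claim holds for them. Suppose it fails for $X$. Then $\Psi^{-1}(0)$ splits into two nonempty compact sets $Z_+$ and $Z_-$, according to the sign of $\langle\Delta,\varphi-X\rangle$.

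Choose a compact neighborhood of $Z_+$ on which this sign is positive. On its boundary, $\Psi$ is bounded away from zero. After replacing $C$ by $C+\varepsilon\Delta$ with $\varepsilon>0$ small, there is therefore a local minimizer $x'$ in its interior. However,

$$
f(\varphi(x'))+\varepsilon\langle\Delta,\varphi(x')\rangle>f(X)+\varepsilon\langle\Delta,X\rangle ,
$$

which contradicts Definition 1.

*Step 2: directions that move the ranges.*

Fix $\mathbf r\in\mathcal R$. Consider the open subset of $\mathcal W$ on which the $r_c$th and $(r_c+1)$st largest eigenvalues of $\varphi_c$ differ, for every $c$ with $0<r_c<n_c$. On this set, the leading $r_c$-dimensional eigenspaces define a smooth map into a product of Grassmannians. By Sard's theorem, this map has a regular value.

Let $U_c$ and $U_c^\perp$ be orthonormal bases for the subspaces of this regular value and for their complements. Put $X_c=U_cU_c^\top$. By Step 1 there is an $x$ with $\varphi(x)=X$ and $h(x)=0$. In a chart at $x$, the derivative of the eigenspace map is

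$$
\xi\mapsto\big(\Xi_c(\xi)\big)_c,\qquad \Xi_c(\xi)=(U_c^\perp)^\top\,\mathrm D\varphi_c[\xi]\,U_c .
$$

It is surjective, so $\ker\Xi$ has codimension $\sum_cr_c(n_c-r_c)$.

*Step 3: directions that test the slacks.*

The matrix function $(U_c^\perp)^\top\varphi_cU_c^\perp$ is positive semidefinite and vanishes at $x$. Its first derivative at $x$ is thus zero, and

$$
Q_c(\xi):=(U_c^\perp)^\top\,\mathrm D^2\varphi_c[\xi,\xi]\,U_c^\perp\succeq0 .
$$

Likewise $\mathrm Dh=0$ and $\mathrm D^2h\succeq0$ at $x$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $\varphi_c(x+t\xi)$ shows, as $t\to0$, that for every vector $v$,

$$
v^\top Q_c(\xi)v=0\quad\Longrightarrow\quad v^\top\Xi_c(\xi)=0 .
\tag{13}
$$

Fix a block $c$ and a standard basis vector $v\in\mathbb R^{n_c-r_c}$. Use the constraint map $\mathcal AY=U_c^\top Y_cU_c^\perp v$, padded with zero rows. This is allowed because $\tau(r_c)\le m+1$ implies $r_c\le m$. Set $b=\mathcal AX$, $y=0$, and $\rho=1$. For $\varepsilon>0$, take the cost

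$$
C_c=U_c^\perp\big(I-(1+\varepsilon)vv^\top\big)(U_c^\perp)^\top,\qquad
C_{c'}=U_{c'}^\perp(U_{c'}^\perp)^\top\quad(c'\ne c).
$$

Then $x$ is a critical point of $\Psi$. Since $\nabla f(X)=C\notin\mathcal K$, the tuple $X$ is not optimal, so the Hessian at $x$ has a negative direction. This Hessian equals $\mathcal H-(1+\varepsilon)\mathcal Q$, where

$$
\mathcal Q(\xi)=v^\top Q_c(\xi)v,\qquad
\mathcal H(\xi)=\sum_{c'}\operatorname{tr}Q_{c'}(\xi)+\|v^\top\Xi_c(\xi)\|^2+\mathrm D^2h[\xi,\xi].
$$

We have $0\le\mathcal Q\le\mathcal H$, so both forms descend to the quotient by $\ker\mathcal H$. Because $\varepsilon$ is arbitrary, the maximum of $\mathcal Q$ on the compact set $\{\mathcal H=1\}$ in this quotient is one. A maximizer $\xi_{c,v}$ must satisfy

$$
Q_c(\xi_{c,v})=vv^\top,\qquad Q_{c'}(\xi_{c,v})=0\ \ (c'\ne c),\qquad v^\top\Xi_c(\xi_{c,v})=0 .
$$

By (13), $\xi_{c,v}\in\ker\Xi$.

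The positive semidefinite form $v^\top Q_c(\cdot)v$ equals one at $\xi_{c,v}$. It vanishes at every other $\xi_{c',v'}$, and hence on their span. These vectors are therefore linearly independent, and $\dim\ker\Xi\ge\sum_c(n_c-r_c)$. Adding the codimension from Step 2 completes the proof. ∎

**Proof of Theorem 1.** The upper bound in (2) follows from Theorem 3 and $q\le\bar n$. For the lower bounds, let $\mathbf r$ attain $\Gamma$. Theorem 2 gives

$$
d^\star\ge\sum_cn_cr_c+\bar n-2\sum_c\tau(r_c)\ge\Gamma+\bar n-2(m+1).
$$

Applied to the profile $(\lfloor r_c/2\rfloor)_c$, it gives $d^\star\ge\sum_c(r_c+1)n_c/4=(\Gamma+\bar n)/4$.

Every profile in $\mathcal R$ has $\|\mathbf r\|_2^2\le2(m+1)$, so $\Gamma\le\sqrt{2(m+1)}\,\|\mathbf n\|_2$. Now suppose $\alpha:=\sqrt{2(m+1)}/\|\mathbf n\|_2\le1$. The profile $r_c=\max\{0,\lfloor\alpha n_c-\frac12\rfloor\}$ satisfies $2\tau(r_c)\le\alpha^2n_c^2$ and belongs to $\mathcal R$. Hence $\Gamma\ge\alpha\|\mathbf n\|_2^2-\frac32\bar n$, and (3) follows from (2).

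For equal blocks with $\tau(n)\ge m+1$, we have $\Gamma=nK$. Then (4) follows from (2) and Theorem 4. ∎

### A.2 The heterogeneous landscape

**Proof of Theorem 3.** The dimension is $\bar n+N+q-1=\Gamma+3\bar n+q-1$. By Lemma 1, it suffices to exclude an SOSP with $\omega>0$.

At such a point, the gradient in $u^\perp$ is $2\nu u^\perp$, so $u^\perp=0$. The price of an open column is

$$
\lambda_{c\ell}=\nu\,\frac{1-\beta_{c\ell}}{\beta_{c\ell}}+\omega^2\frac{\ell}{\ell+1},
$$

which is strictly increasing in $\ell$. Each probe has price at least $\nu>\omega^2$.

*Step 1: some block has unused storage.*

Let $k_c$ be the number of nonzero open shared columns of block $c$. By (7), they are eigenvectors of $T_c$ for distinct eigenvalues, so they are linearly independent. Lemma 2(b) with $\epsilon=0$ then shows that $\mathbf k\in\mathcal R$. Consequently,

$$
\sum_cn_ck_c\le\Gamma=H-\bar n<\sum_cn_c\lfloor t_c\rfloor .
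$$

Some block $c_0$ therefore has a zero column of index $\ell_0\le t_{c_0}$. Its weight is one and its price is less than $\omega^2$. By (7), every column of higher price in that block vanishes. This includes the probe $p_{c_0}$ and all open columns with $\ell>\ell_0$.

*Step 2: transferring this storage.*

Write $\beta'_{c\ell}=\gamma'(t_c-\ell+1)$. With the contents of the open columns and $\|u\|$ held fixed, (7) gives

$$
\frac{\partial\Psi}{\partial\beta_{c\ell}}
=w_{c\ell}^\top T_cw_{c\ell}-\nu\mu_{c\ell}+\omega^2\frac{\ell}{\ell+1}\mu_{c\ell}
=-\frac{\nu\mu_{c\ell}}{\beta_{c\ell}}
$$

for every open column. A closed column has $\beta_{c\ell}=\beta'_{c\ell}=0$ and has no first-order effect. The resulting derivative of $\Psi$ in $t_c$ is $-g_c$, where

$$
g_c=\nu\Big(\|p_c\|^2+\sum_{\ell\text{ open}}\frac{\beta'_{c\ell}}{\beta_{c\ell}}\mu_{c\ell}\Big)
\ \ge\ \nu\Big(\|p_c\|^2+\sum_{\ell\text{ open}}(1-\beta_{c\ell})\mu_{c\ell}\Big).
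\tag{14}
$$

Step 1 gives $g_{c_0}=0$, because $\beta'_{c_0\ell}=0$ for $\ell\le\ell_0$.

Fix $c\ne c_0$. For small $s$, replace $t_c$ by $t_c+s^2/n_c$ and $t_{c_0}$ by $t_{c_0}-s^2/n_{c_0}$. Since $t_{c_0}\ge1$, this change is induced by a smooth curve $\theta(s)$ on the sphere. If $\theta_c=0$, that curve has $\theta_c(s)=s/\sqrt H$. Keep the probes fixed and set

$$
u(s)=\sum_{(c',\ell)\text{ open at }s=0}E_{c'\ell}(s)\,w_{c'\ell}.
$$

These columns remain open, so Lemma 3 shows that their contents and $\|u\|$ are preserved. Along this curve,

$$
\Psi(s)=\Psi(0)-s^2g_c/n_c+o(s^2).
$$

At an SOSP, the second derivative along every smooth curve is nonnegative. Thus $g_c=0$ for all $c$. Together with (14) and $u^\perp=0$, this gives $\omega=0$, a contradiction. ∎

### A.3 Finite accuracy

**Proof of Theorem 4.** Write $x\lesssim x'$ if $x\le L^ax'$ for an absolute constant $a$, and use $O(\cdot)$ in the same sense. Since $L\ge2$, this notation absorbs absolute factors. The quantities $\omega$, $\Lambda$, $\nu$, $a_i$, $|\phi'|$, and $|\phi''|$ are all $\lesssim1$.

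If a single column $w_i$ moves in a unit direction $v$, then $|\dot\mu_i|$ and the nuclear norm of $\dot X$ are at most $2\sqrt{\mu_i}$. Hence (6) gives

$$
-\epsilon\le2v^\top M_iv+O(\mu_i).
\tag{15}
$$

We first prove that $\omega\lesssim\epsilon^{1/12}$. Suppose that $\omega>0$ and $\eta:=\epsilon/\omega^{12}\le L^{-\kappa_0}$, where $\kappa_0$ is a sufficiently large absolute constant. In particular, $\epsilon\le\omega^2$. We derive a contradiction in four steps. Put $s=\sum_c\|p_c\|^2$.

*Step 1: the probes satisfy $s\gtrsim\omega$.*

Fix a shared column $j$. Since $|\phi'|\ge\phi(1-\phi)$, there is a velocity $\dot\theta_j\in[-1,1]$ for which $\dot\beta_j=\beta_ja_j$. Combine it with $\dot w_j=-a_jw_j/2$. This direction has norm at most $\sqrt L$.

To first order, $X$ is unchanged, $\Lambda$ does not increase, and $\omega$ changes at rate at most $s-a_j\mu_j$. The gradient bound therefore yields $a_j\mu_j\le s+\sqrt L\,\epsilon/\nu$. Summing over $j$ and using $\nu\ge2\omega$, we obtain

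$$
\omega\le(1+2K)s+O(\eta\,\omega).
$$

Thus $s\gtrsim\omega$.

*Step 2: some shared column has $\mu_j\lesssim\eta^{2/3}\omega^2$.*

Select all $K$ shared columns and a probe of largest mass. Let $\mu_*$ be the least selected mass. We claim that

$$
\mu_*\lesssim\epsilon^{2/3}/\omega^6=\eta^{2/3}\omega^2 .
\tag{16}
$$

This suffices, because the selected probe has mass at least $s/q\gtrsim\omega$. We may assume $\mu_*>0$.

Put $\beta_0=\min\{\frac12,\omega/(2L)\}$, so that $\beta_0\gtrsim\omega$. Suppose some $\beta_j\le\beta_0$. Then $\pi_j\ge\omega$, and $T_c\succeq-LI$ gives $M_j\succeq\frac\omega2I$. Hence $\|w_j\|\le\epsilon/\omega$, which implies (16).

Otherwise Lemma 2 applies. There are $K+1$ selected columns, so $\sum_c\tau(k_c)>m+1$ by the definition of $K$. Part (b) provides a block $c$ and a unit vector $z$ with

$$
\sigma:=\|F_cz\|\lesssim\epsilon^{1/3}/\omega .
$$

For each selected column $i$ of this block, let $v_i=w_i/\|w_i\|$ and use the variation $\dot F_c=v_iz^\top$, with all other blocks fixed. Then

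$$
\|\dot X\|\le2\sigma,\qquad \dot\mu_i^2\ge4z_i^2\mu_*,\qquad
v_i^\top T_cv_i\le-\lambda_i+\frac{\epsilon}{2\beta_0\sqrt{\mu_*}} .
$$

Since $-\psi_i''\ge L^{-2}$, inequalities (8) and (9) give

$$
\frac{4\omega^2z_i^2\mu_*}{L^2}\le2\big(z^\top D_cz-\lambda_i\big)+O\Big(\frac{\epsilon}{\omega\sqrt{\mu_*}}+\frac{\sigma^2}{\omega^2}\Big).
$$

Multiply by $z_i^2$ and sum over $i$. The price terms cancel, and $\sum_iz_i^4\ge1/L$. Therefore

$$
\omega^2\mu_*\lesssim\frac{\epsilon}{\omega\sqrt{\mu_*}}+\frac{\epsilon^{2/3}}{\omega^4}.
$$

Whichever term on the right is larger, (16) follows.

*Step 3: this column has weight one in a block with a large probe.*

Vary only the address $\theta_j$ of the column from Step 2, and denote derivatives by primes. The matrices $X_c'$ and $X_c''$ have nuclear norm $O(\mu_j)$. It follows that

$$
\Psi'=\nu\omega'+O(\mu_j),\qquad
\Psi''=\nu\Big(\sum_c\|p_c\|^2\delta(\theta_j-c/q)-s\Big)+O\big(\mu_j+(\omega')^2\big).
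$$

The first identity gives $|\omega'|\lesssim\eta^{2/3}\omega$. In the second, the error term is then $O(\eta^{2/3}\omega^2)$, whereas $\nu s\gtrsim\omega^2$. Since $\Psi''\ge-\epsilon$, we conclude that

$$
\sum_c\|p_c\|^2\delta(\theta_j-c/q)\ge s/2 .
$$

At most one summand is nonzero. For its block $c$, we have $\phi(\theta_j-c/q)=1$ and $\|p_c\|^2\ge s/(8q)\gtrsim\omega$.

*Step 4: the probe supplies negative curvature.*

Let $v=p_c/\|p_c\|$. The probe has price at least $\nu$, so the gradient bound gives

$$
v^\top T_cv\le-\nu+\frac{\epsilon}{2\|p_c\|}.
$$

Column $j$ has $a_j=0$, and hence $\pi_j\le\omega^2$. Thus $v^\top M_jv\le-2\omega+O(\epsilon/\sqrt\omega)$. Inserting this into (15) yields

$$
\omega\lesssim\epsilon+\epsilon/\sqrt\omega+\mu_j\lesssim\eta^{2/3}\omega ,
$$

which is impossible for large $\kappa_0$. This proves $\omega\lesssim\epsilon^{1/12}$, including the case $\epsilon=0$.

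Finally, $\|T_c-S_c\|_{\mathrm{op}}$, all $\pi_i$, and all probe masses are $\lesssim\omega$. Applying (15) to the probe of block $c$ gives $S_c\succeq-O(\epsilon+\omega)I$. The gradient formula (6) gives $\|\beta_iS_{c(i)}w_i\|\lesssim\epsilon+\omega$ for every column. Since $S_cX_c=\sum_{c(i)=c}\beta_iS_cw_iw_i^\top$, the complementarity bound follows. ∎
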